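# From Realizable to Agnostic Learning of Binary Projective Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sample complexity of learning a class of two-outcome projective measurements on $q$ qubits from labeled quantum states. Classically, a class that can be learned to expected error $\epsilon$ from $k/\epsilon$ noiseless samples can be learned agnostically from $O(k/\epsilon^2)$ samples. We show that the quantum bound is $O(kq\,\epsilon^{-2}\log^2(1/\epsilon))$, and that a proper learner attains it. The factor $q$ is necessary: for $k\le 2^{q/2}$, some classes require $\Omega(kq/\epsilon^2)$ samples. It disappears, for an improper learner, when the samples are arbitrarily labeled eigenstates of the competing measurement. We also prove a counterpart of the Sauer–Shelah lemma, in which the factor at fixed accuracy is $q^2$ and is again necessary. Consequently, for these classes, realizable learning, agnostic learning and uniform loss estimation with polynomially many samples are all equivalent to polynomial metric entropy. Our upper bounds use collective measurements and make no claim of computational efficiency.

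## I. Introduction

In supervised learning from quantum data, a learner receives physical states with classical labels and must find a measurement that labels new states. Each sample is available once, and measuring it disturbs it. A basic question is which principles of classical learning theory survive these restrictions.

The central classical principle is the fundamental theorem of statistical learning [1], [2]. For binary classification, it says that learning with perfect labels, learning with arbitrary labels, and estimating all losses at once are possible for the same classes. A class of VC dimension $k$ is learnable from $O(k/\epsilon)$ samples in the first, *realizable*, case [3]. It is learnable from $O(k/\epsilon^2)$ samples in the second, *agnostic*, case.

The quantum PAC (QPAC) model was introduced in [4]. Heidari and Szpankowski [5] bounded its agnostic sample complexity by a shadow norm times the logarithm of the number of extreme points of the class. They named a quantum version of the fundamental theorem as an open problem.

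We address this problem for two-outcome projective measurements, which we call *sharp*. They are the quantum counterparts of Boolean concepts and the extreme points of the set of binary measurements. Classical reductions from agnostic to realizable learning run a realizable learner on many relabelings or subsets of one sample [6], [7]. Two things prevent this here. The first run may destroy the sample. Moreover, a sample may be a superposition of the two eigenspaces of the best measurement, so that no relabeling makes it realizable. We show that the first obstacle can be overcome at little cost, while the second costs a factor of the number of qubits.

### A. Main Contributions

Consider a sharp class on $q$ qubits. For this summary, suppose that for every $\epsilon$ some learner, possibly improper, has expected error at most $\epsilon$ from $\lceil k/\epsilon\rceil$ realizable samples. The theorems also cover general learning curves.

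**Arbitrary data.** The class is agnostically and properly learnable from $O(kq\,\epsilon^{-2}\log^2(1/\epsilon))$ samples (Theorem 1). For $k\le2^{q/2}$, this is optimal in the worst case up to the factor $\log^2(1/\epsilon)$, even among improper learners (Theorem 3). Thus the classical dimension-free equivalence of realizable and agnostic learning fails.

**Data of bounded coherence.** If the samples are eigenstates of the competing measurement, with arbitrary labels, an improper learner needs only $O(k\,\epsilon^{-2}\log^2(1/\epsilon))$ samples (Theorem 2). A coherence parameter $\kappa$ interpolates between the two regimes. For fixed small $\epsilon$, $\kappa\geq2$ and $k\le 2^{q/2}$, the worst-case sample complexity is $\Theta(k\min\{\kappa,q\})$.

**A quantum Sauer–Shelah lemma.** At any fixed scale, the class has operator-norm metric entropy $O(kq^2)$. The general form of this bound has the optimal power of $q$ (Theorem 4). This yields a fundamental theorem for sharp classes in the regime of polynomially many samples (Corollary 1).

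## II. Model Formulation

**Notations:** The Hilbert space has dimension $d=2^q$ with $q\ge1$, and $[m]=\{1,\dots,m\}$. The norm $\|\cdot\|$ of an operator is the operator norm. Entropies are in nats. Implied constants are absolute, and the target accuracy satisfies $0<\epsilon\le1/16$.

### A. Quantum Learning Model

Labels are $y=\pm1$. A *predictor* is a Hermitian operator $A$ with $\|A\|\le1$, representing the measurement with effects $(I+yA)/2$. A predictor $R$ is *sharp* if $R^2=I$, and then we write $P_y=(I+yR)/2$. A *sharp class* $\mathcal C$ is any nonempty set of sharp predictors.

One labeled sample is described by a state
$$D=\sum_y\rho_y\otimes|y\rangle\langle y|,\qquad\text{with marginal}\quad\rho=\rho_++\rho_-.$$
The misclassification loss of $A$ is $L_D(A)=(1-g_D(A))/2$, where
$$g_D(A)=\operatorname{tr}[(\rho_+-\rho_-)A]=\operatorname{tr}[D(A\otimes Z)]$$
and $Z|y\rangle=y|y\rangle$. We use $g_D$ for arbitrary Hermitian operators. We call $D$ *realizable* if $L_D(R)=0$ for some $R\in\mathcal C$.

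An $n$-sample *learner* is a measurement on $n$ labeled samples with finitely many outcomes, each the classical description of a predictor. It is *proper* if all its outcomes lie in $\mathcal C$. Its *excess* on a pair $(D,R)$ is $\mathbb E L_D(\hat A)-L_D(R)$, where $\hat A$ is its output on $D^{\otimes n}$.

**Definition 1.** The realizable sample complexity $n_{\rm re}(\epsilon)$ is the least $n\ge1$ for which some learner has expected loss at most $\epsilon$ on every realizable $D$. The agnostic sample complexity $n_{\rm ag}(\epsilon)$ is the least $n\geq 1$ for which some learner has excess at most $\epsilon$ for all $D$ and all $R\in\mathcal C$. Restricting the latter to proper learners defines $n_{\rm pr}(\epsilon)$. The class has *rate* $k\in\{1,2,\dots\}$ if $n_{\rm re}(e)\le\lceil k/e\rceil$ for all $e\in(0,1)$.

Clearly $n_{\rm re}\le n_{\rm ag}\le n_{\rm pr}$. Markov's inequality, repetition and validation on fresh samples turn these guarantees into $(O(\epsilon),\delta)$ guarantees as in [5]. This takes $O(\log(1/\delta))$ runs of a proper learner, or $O(\epsilon^{-1}\log(1/\delta))$ runs of an improper one.

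### B. Related Works

Agnostic bounds have been given in terms of joint measurability and shattering [4], [8], [9], and in terms of shadow norms [5]. For $m$ measurements, threshold search gives bounds polylogarithmic in $m$ [10]. Chen, O'Donnell, Pelecanos and Wright obtained the optimal $O(\epsilon^{-2}\log m)$ by a minimax and information argument [11, Theorem A.2]. To our knowledge, none of these works bounds agnostic sample complexity in terms of realizable sample complexity. Applying [11] to a net cannot give Theorem 1, since by Theorem 4 the entropy of a net may be of order $q^2$.

We follow the Bayesian approach of [11] and of recent work on shadow tomography [12], [13]. The measurement in Algorithm 1 is the recovery measurement of Jeronimo, Huang and Liu [12]. The compatibility of such measurements with coarse-graining is known; see [13]. Chaining of mutual information is a classical technique [14].

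We use the following result, which refines a theorem of Fawzi and Renner [15]. Let $b(\omega,\omega')=(2-2\|\sqrt\omega\sqrt{\omega'}\|_1)^{1/2}$ be the Bures distance. It is a metric and does not increase under channels.

**Fact 1** ([16]). *Let $\omega_{SCT}$ be a state and $\beta(s)=\frac{\pi}{2(\cosh\pi s+1)}$. On the support of $\omega_C$, define the channel*
$$\mathcal R(Y)=\int_{\mathbb R}\beta(s)\,\omega_{SC}^{\frac{1+is}2}\omega_C^{-\frac{1+is}2}\,Y\,\omega_C^{-\frac{1-is}2}\omega_{SC}^{\frac{1-is}2}\,ds .$$
*Then $I(S;T|C)\ge-2\ln\big\|\sqrt{\omega_{SCT}}\sqrt{\mathcal R(\omega_{CT})}\big\|_1$. In particular, $b(\omega_{SCT},\mathcal R(\omega_{CT}))^2\le I(S;T|C)$.*

Channels and measurements defined on a support are extended arbitrarily outside it.

## III. Main Results

### A. Teaching Distributions

For a state $\sigma$ and $R\in\mathcal C$, define the realizable sample
$$D_{\sigma,R}=\sum_yP_y\sigma P_y\otimes|y\rangle\langle y|.$$
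A realizable learner only promises accuracy on its training distribution. Our first step is to find a training distribution that makes it accurate on every state.

**Proposition 1.** *Let $\mathcal C$ be sharp, and let a learner have expected loss at most $e$ on every realizable $D$. For each $R\in\mathcal C$ there is a state $\sigma$ such that the output $A$ of the learner on copies of $D_{\sigma,R}$ satisfies*
$$\mathbb E(A-R)^2\preceq4eI,\qquad\|\mathbb EA-R\|\le2\sqrt e .$$

We call this $D_{\sigma,R}$ a *teaching distribution* for $R$. The idea is related to the minimax constructions in [17], [18].

### B. Proper Agnostic Learning

By a minimax argument, it suffices to learn when the pair $(D_\theta,R_\theta)$ is drawn from a known finite prior $p$. Set $\Omega_t=\sum_\theta p_\theta D_\theta^{\otimes t}$ and
$$\Lambda^t_\theta=p_\theta\int_{\mathbb R}\beta(s)\,\Omega_t^{-\frac{1-is}2}D_\theta^{\otimes t}\,\Omega_t^{-\frac{1+is}2}\,ds.\tag{1}$$
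These operators form a measurement on the support of $\Omega_t$.

> **Algorithm 1.** *Input:* a prior $p$ and $N$ samples.
> 1. Choose $t$ uniformly from $\{0,\dots,N-1\}$.
> 2. Measure the first $t$ samples with (1), obtaining $\theta'$.
> 3. Return $R_{\theta'}$.

The realizable learner enters only in the analysis. It expresses each $R_\theta$ approximately as an average of predictors that carry little information about $\theta$.

**Theorem 1.** *Every sharp class on $q$ qubits satisfies*
$$n_{\rm pr}(\epsilon)=O\Big(\frac{q}{\epsilon^2}\,n_{\rm re}(\epsilon^2/64)\Big).$$
*If the class has rate $k$, then*
$$n_{\rm pr}(\epsilon)=O\Big(\frac{kq}{\epsilon^2}\log^2\frac1\epsilon\Big).$$

### C. Dimension-Free Bounds

**Definition 2.** For $\kappa\ge1$, a pair $(D,R)$ has *coherence at most $\kappa$* if
$$P_+\rho P_++P_-\rho P_-\preceq\kappa\rho.$$
It is an *eigenstate pair* if $R$ commutes with both $\rho_+$ and $\rho_-$.

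Coherence does not depend on the labels. One can take $\kappa=1$ whenever $\rho$ commutes with $R$, for instance when $\rho$ is maximally mixed. Eigenstate pairs describe realizable data subjected to arbitrary, possibly state-dependent, label noise. Neither condition requires the members of $\mathcal C$ to commute with one another.

**Theorem 2.** *Let $\mathcal C$ be sharp and $\kappa\ge1$. There are learners, in general improper, with the following guarantees for $R\in\mathcal C$.*

*(a) If $\mathcal C$ has rate $k$, then $O(k\epsilon^{-2}\log^2(1/\epsilon))$ samples give excess at most $\epsilon$ on all eigenstate pairs.*

*(b) If $\mathcal C$ has rate $k$, then $O\big(k(\kappa\epsilon^{-2}+\epsilon^{-3}\log2\kappa)\big)$ samples give excess at most $\epsilon$ on all pairs of coherence at most $\kappa$.*

*(c) Without a rate assumption, the guarantee in (b) holds with $O\big((\kappa+\epsilon^{-2}\log2\kappa)(n_{\rm re}(\epsilon^2/64)+\log(1/\epsilon))\big)$ samples.*

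The proof imagines a helper who selects some training samples and labels them correctly. A recovery channel reconstructs this advice jointly with the samples, so that the realizable learner can still be run on them.

### D. Lower Bounds

**Theorem 3.** *Let $q\ge4$, $1\le k\le2^{q/2}$ and $s=\lfloor q/4\rfloor$. There is a finite sharp class on $q$ qubits of rate $2k$ with the following properties.*

*(a) It satisfies $n_{\rm ag}(\epsilon)\ge ks/(1536\,\epsilon^2)$.*

*(b) For $\kappa\ge2$, every learner with excess at most $1/16$ on all pairs of coherence at most $\kappa$ uses at least $k\min\{\kappa,s\}/8$ samples.*

*The rate is attained by a proper learner that measures each sample in the computational basis.*

With $k=1$, the realizable sample complexity is $O(1/\epsilon)$ for all $q$, while the agnostic one is unbounded. Theorems 1, 2(b) and 3(b) together give the order $k\min\{\kappa,q\}$ at fixed accuracy.

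The general upper bounds call the realizable learner at accuracy of order $\epsilon^2$. This is also necessary.

**Proposition 2.** *For every $q$ and $\epsilon$, some sharp class has $n_{\rm re}(8\epsilon^2)=1$ and $n_{\rm ag}(\epsilon)\ge\epsilon2^q$. The lower bound holds with a maximally mixed marginal.*

### E. A Quantum Sauer–Shelah Lemma

Let $\mathcal N(\mathcal C,u)$ be the least size of a subset of $\mathcal C$ that approximates every member within operator norm $u$. By the Sauer–Shelah lemma, a classical class of VC dimension $k\geq 1$ on $q$ bits has $\log|\mathcal C|=O(kq)$. Quantum classes can be larger by one more factor of $q$ in the exponent.

**Theorem 4.** *(a) For every sharp class on $q$ qubits and $0<u\le1$,*
$$\log\mathcal N(\mathcal C,u)=O\big(q^2u^{-2}\,n_{\rm re}(u^2/64)\big).$$

*(b) For $q\ge2$, the class of reflections $I-2|G\rangle\langle G|$ about graph states has $n_{\rm re}(\epsilon)=O(\epsilon^{-1}\log(1/\epsilon))$ and $\log_2\mathcal N(\mathcal C,u)=q(q-1)/2$. A proper learner for this class needs at least $(q-2)/2$ samples, even on realizable data.*

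Part (a) is a sample complexity lower bound for every individual sharp class. Part (b) shows that the learners in Theorem 2 cannot be made proper.

**Remark 1.** For graph states, the bounds of [5] and [11] are of order $q^2/\epsilon^2$. Inequality (5) below, with $e_i=4^{-i}$ and $n_i=O(i4^i)$, gives $O(q\epsilon^{-2}\log^3(1/\epsilon))$. By part (b), this dependence on $q$ is optimal for proper learning.

**Corollary 1.** *Let $\mathcal C_q$ be a sequence of sharp classes on $q$ qubits. If one of the following is bounded by a polynomial in $q$ and $1/\epsilon$, then all are:*

1. *$n_{\rm re}(\epsilon)$;*
2. *$n_{\rm ag}(\epsilon)$;*
3. *$n_{\rm pr}(\epsilon)$;*
4. *$\log\mathcal N(\mathcal C_q,\epsilon)$;*
5. *the number of samples needed, for arbitrary $D$, to estimate all losses $L_D(R)$, $R\in\mathcal C_q$, within $\epsilon$ with probability $1-\epsilon$.*

*Proof.* Theorem 1 makes items 1–3 equivalent, and Theorem 4 gives $1\Rightarrow4$. Shadow tomography estimates $m$ effects within $\epsilon$ with probability $1-\delta$ from $O(\epsilon^{-2}\log(2m)\log(2m/\delta))$ copies [12], [13]. Applying it to a net gives $4\Rightarrow5$. Minimizing the estimated loss gives $5\Rightarrow3$. ∎

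## IV. Proof of the Main Results

We begin with two standard tools.

**Lemma 1.** *Fix $N$ and a set of pairs $(D,R)$. Suppose that for every finitely supported prior on this set, some $N$-sample learner has average excess at most $a$. Then for every $\eta>0$, one $N$-sample learner has excess at most $a+\eta$ on the whole set. The same holds for proper learners.*

*Proof.* The excess is Lipschitz in $(D,R)$, uniformly over $N$-sample learners. It therefore suffices to achieve $a+\eta/2$ on a sufficiently fine finite net. The vectors of excesses on this net form a convex set, since learners can be mixed at random. Suppose this set missed the open orthant $\{z:z_\theta<a+\eta/2\text{ for all }\theta\}$. A separating hyperplane would then give a prior with average excess at least $a+\eta/2$ for every learner, a contradiction. ∎

**Lemma 2.** *For states $\omega,\omega'$ at Bures distance $b$ and a Hermitian $O$,*
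$$|\operatorname{tr}(\omega-\omega')O|\le b\Big(\sqrt{\operatorname{tr}\omega O^2}+\sqrt{\operatorname{tr}\omega'O^2}\Big)\le2b\sqrt{\operatorname{tr}\omega O^2}+b^2\|O\|.$$

*Proof.* By Uhlmann's theorem, there are purifications $\psi,\phi$ with $\|\psi-\phi\|=b$. The difference of expectations is $\langle\psi-\phi,O\psi\rangle+\langle O\phi,\psi-\phi\rangle$. Apply Cauchy–Schwarz, and then use $\|O\phi\|\le\|O\psi\|+b\|O\|$. ∎

### A. Proof of Proposition 1

For a predictor $A$ and a sharp $R$, define
$$W(A,R)=\sum_yP_y\frac{I-yA}2P_y=\frac{2I-AR-RA}4.$$
This operator is positive semidefinite and commutes with $R$. Its two expressions, together with $A^2\preceq I=R^2$, give
$$L_{D_{\sigma,R}}(A)=\operatorname{tr}\sigma W(A,R),\qquad(A-R)^2\preceq4W(A,R).\tag{2}$$

Let $\overline W(\sigma)$ be the expectation of $W(A,R)$ when $A$ is learned from $D_{\sigma,R}$. It is continuous in $\sigma$. Map each $\sigma$ to the set of states $\sigma'$ maximizing $\operatorname{tr}\sigma'\overline W(\sigma)$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $\sigma$. At that point,
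$$\|\overline W(\sigma)\|=\operatorname{tr}\sigma\overline W(\sigma)=\mathbb EL_{D_{\sigma,R}}(A)\le e.$$
The first claim follows from (2). The second follows from $(\mathbb EA-R)^2\preceq\mathbb E(A-R)^2$. ∎

### B. Proof of Theorem 1

Fix a finite prior. Let $\theta$ be the true index and $\theta'$ the outcome in Algorithm 1, and write $g_\theta=g_{D_\theta}$.

**Lemma 3.** *Let $X$ be a finite random variable drawn from a conditional law $Q(x|\theta)$. Let $Y_x$ be Hermitian operators with $\sum_xQ(x|\theta)Y_x^2\preceq vI$ for all $\theta$. Put $\overline Y_\theta=\sum_xQ(x|\theta)Y_x$. Then*
$$\big|\mathbb Eg_\theta(\overline Y_\theta)-\mathbb Eg_\theta(\overline Y_{\theta'})\big|\le2\sqrt{v\,I(X;\theta)/N}.$$

*Proof.* Consider the state
$$\omega_{XB_1\cdots B_N}=\sum_{\theta,x}p_\theta Q(x|\theta)\,|x\rangle\langle x|\otimes D_\theta^{\otimes N}.$$
Let $I_t=I(X;B_{t+1}|B_{\le t})$. The chain rule and data processing give
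$$\sum_{t=0}^{N-1}I_t=I(X;B_{\le N})\le I(X;\theta).\tag{3}$$

Apply Fact 1 with $S=X$, $C=B_{\le t}$ and $T=B_{t+1}$, and then discard $C$. By cyclicity of the trace, the resulting map measures $C$ with effects
$$\int\beta(s)\,\Omega_t^{-\frac{1-is}2}\Big(\sum_\theta p_\theta Q(x|\theta)D_\theta^{\otimes t}\Big)\Omega_t^{-\frac{1+is}2}ds=\sum_\theta Q(x|\theta)\Lambda^t_\theta .$$
This is the same as obtaining $\theta'$ from (1) and drawing $X'\sim Q(\cdot|\theta')$. Hence the states of $XB_{t+1}$ and $X'B_{t+1}$ are within Bures distance $\sqrt{I_t}$.

Take $O=\sum_x|x\rangle\langle x|\otimes Y_x\otimes Z$. For this $t$, its expectations in the two states are $\mathbb Eg_\theta(\overline Y_\theta)$ and $\mathbb Eg_\theta(\overline Y_{\theta'})$. Both second moments are at most $v$, because the hypothesis is an operator inequality valid for every index. Lemma 2 bounds the difference by $2\sqrt{vI_t}$. Averaging over $t$ and using (3) proves the claim. ∎

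Choose $1=e_0\ge e_1\ge\dots\ge e_L$ and $n_1\le\dots\le n_L$ with $n_i\ge n_{\rm re}(e_i)$. For each $i$, fix an $n_i$-sample realizable learner with expected loss at most $e_i$. Given $\theta$, let $A_i$ be its output on a teaching distribution for $R_\theta$, independently for each $i$. Set $A_0=0$ and $\overline A_{i,\theta}=\mathbb E[A_i|\theta]$. Then
$$R_\theta=(R_\theta-\overline A_{L,\theta})+\sum_{i=1}^L(\overline A_{i,\theta}-\overline A_{i-1,\theta}).\tag{4}$$

For the $i$th summand, apply Lemma 3 with $X=(A_{i-1},A_i)$ and $Y_X=A_i-A_{i-1}$. Proposition 1 and the inequality $(U-V)^2\preceq2U^2+2V^2$ allow $v=16e_{i-1}$. The variable $X$ is the outcome of a fixed measurement on a system of dimension at most $(2d)^{2n_i}$. Holevo's bound thus gives $I(X;\theta)\le2n_i\ln(2d)$.

The first term in (4) has norm at most $2\sqrt{e_L}$. A difference of losses is half the corresponding difference of $g$, so
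$$\mathbb E\big[L_{D_\theta}(R_{\theta'})-L_{D_\theta}(R_\theta)\big]\le2\sqrt{e_L}+6\sqrt{\frac{\ln2d}N}\sum_{i=1}^L\sqrt{e_{i-1}n_i}.\tag{5}$$

For the first claim, take $L=1$ and $e_1=\epsilon^2/64$. For the second, take $e_i=4^{-i}$, $n_i=k4^i$ and $L=\lceil\log_2(8/\epsilon)\rceil$, so that the sum equals $2L\sqrt k$. In both cases the stated number of samples makes (5) at most $\epsilon/2$. Lemma 1 completes the proof. ∎

### C. Proof of Theorem 2

Fix a finite prior on pairs of coherence at most $\kappa$. In case (a), the prior is on eigenstate pairs and $\kappa=1$. Choose $e_i$, $n_i$ and realizable learners as above, now also requiring $n_{i+1}\ge4n_i$ and $\exp(-n_i)\le e_i$. Put $\lambda=1+\ln(2\kappa)$.

The learner uses $N$ labeled samples $B_1,\dots,B_N$. It also uses batches $E_1,\dots,E_L$ whose labels it discards. Batch $E_i$ contains $\lceil4\kappa n_i\rceil\le5\kappa n_i$ samples, so the total is at most $N+7\kappa n_L$.

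**Step 1: an ideal experiment with advice.** Given $(D,R)$, attach to each sample of $E_i$ a classical tag in $\{+,-,\bot\}$, with joint state
$$\frac1\kappa\sum_yP_y\rho P_y\otimes|y\rangle\langle y|+\Big(\rho-\frac1\kappa\sum_yP_y\rho P_y\Big)\otimes|\bot\rangle\langle\bot|.$$
This is a state by Definition 2, and its marginal is $\rho$. Conditioned on a tag other than $\bot$, it equals $D_{\rho,R}$.

Let $S_i$ be the string of tags of $E_i$. Each tag differs from $\bot$ with probability $1/\kappa$, so its entropy is at most $\lambda/\kappa$. Hence
$$H(S_i)\le5n_i\lambda.\tag{6}$$

Obtain $A_i$ by running the $i$th realizable learner on the first $n_i$ samples with tags other than $\bot$, using the tags as labels. If there are too few, set $A_i=0$. By the Chernoff bound this has probability at most $\exp(-n_i)\le e_i$. Put $A_0=0$. From (2), we get
$$\mathbb E\operatorname{tr}\rho W(A_i,R)\le2e_i,\qquad\mathbb E\operatorname{tr}\rho(A_i-R)^2\le8e_i.\tag{7}$$

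Cauchy–Schwarz gives $|g_D(A-R)|^2\le\operatorname{tr}\rho(A-R)^2$. So the ideal output $A_L$ has average excess at most $r=\sqrt{2e_L}$.

For an eigenstate pair we can do better. In that case $g_D(A)=g_D(RAR)$, and hence $g_D(R-A)=2g_D(RW)$ with $W=W(A,R)$. Since $-W\preceq RW\preceq W$, the excess of $A$ is at most $\operatorname{tr}\rho W$. In case (a) we may therefore take $r=2e_L$.

**Step 2: removing the advice.** The learner chooses $t$ uniformly from $\{0,\dots,N-1\}$. It never touches $B_{t+1}$, which serves as the test sample in the analysis. Let $\omega_i$ be the ideal state, averaged over the prior, of
$$A_{\le i},\quad E_{>i},\quad B_{\le t},\quad B_{t+1}.$$
In particular, $\omega_0$ is the actual input state. In the ideal experiment, just before $E_i$ is measured, define
$$\delta_i(t)^2=I(S_i;B_{t+1}\mid A_{<i}E_{\ge i}B_{\le t}).$$
Since $S_i$ is classical, the chain rule and (6) give $\sum_t\delta_i(t)^2\le5n_i\lambda$.

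Define a channel $\Phi_i$ as follows. It reads the classical values $A_{<i}$ without changing them. It applies the channel of Fact 1 for the ideal state conditioned on these values, with $S=S_i$ and $C=E_{\ge i}B_{\le t}$. It then measures $S_iE_i$ as in Step 1 to produce $A_i$. The channel depends on the prior but not on the unknown pair.

Squared Bures distance and conditional mutual information both average over the values of $A_{<i}$. Therefore $b(\omega_i,\Phi_i(\omega_{i-1}))\le\delta_i(t)$.

The learner applies $\Phi_1,\dots,\Phi_L$ and returns $A_L$. Let $\omega_i'$ be its actual state after $i$ steps, and let $b_i=b(\omega_i,\omega_i')$. The triangle inequality and monotonicity give $b_i\le\sum_{j\le i}\delta_j(t)$. By Minkowski's inequality and $n_{j+1}\ge4n_j$,
$$\mathbb E_t\,b_i^2\le20n_i\lambda/N.\tag{8}$$

**Step 3: comparing the two experiments.** Let $O_i$ be the observable that reads $A_{i-1},A_i$ and measures $(A_i-A_{i-1})\otimes Z$ on $B_{t+1}$. Later channels leave the joint state of these registers unchanged. So the expected value of $g_D(A_L)$ is $\sum_i\operatorname{tr}\omega_iO_i$ in the ideal experiment and $\sum_i\operatorname{tr}\omega_i'O_i$ in the actual one.

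We have $\|O_i\|\le2$, and (7) gives $\operatorname{tr}\omega_iO_i^2\le32e_{i-1}$. By Lemma 2 and (8), the actual average excess is at most
$$r+26\sum_{i=1}^L\sqrt{\frac{e_{i-1}n_i\lambda}N}+\frac{27n_L\lambda}N.\tag{9}$$

For (a) and (b), take $e_i=4^{-i}$ and $n_i=k4^i$. Let $L$ be the least index with $e_L\le\epsilon/8$ in case (a), and with $e_L\le\epsilon^2/64$ in case (b). For (c), take $L=1$, $e_1=\epsilon^2/64$ and $n_1=\max\{n_{\rm re}(e_1),\lceil\ln(1/e_1)\rceil\}$.

In each case $r\le\epsilon/4$, and the stated number of samples makes (9) at most $\epsilon/2$. Lemma 1 completes the proof. ∎

### D. Proof of Theorem 3

We make the negative eigenvectors of each measurement carry its name. This resembles real-valued classes whose values encode the function [19], but here the labels are binary.

Use computational basis vectors $|j,x\rangle$ and $|j,x,f\rangle$, where $j\in[k]$, $x\in[s]$ and $f\in\{\pm1\}^s$. Call vectors of the second kind *flags*, and call the span of all vectors with a given $j$ a *block*. There are $ks(1+2^s)\le k4^s\le2^q$ vectors. Every predictor in the class is the identity on the remaining dimensions.

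Independently on each block $j$, a member of the class is either the identity or is specified by some $f_j\in\{\pm1\}^s$. In the latter case, it acts on each plane $\operatorname{span}\{|j,x\rangle,|j,x,f_j\rangle\}$ by the reflection
$$\frac12\begin{pmatrix}f_j(x)&\sqrt3\\ \sqrt3&-f_j(x)\end{pmatrix},$$
and it fixes all other flags.

**The rate.** The learner measures each negative sample in the computational basis. If it sees a flag $|j,x,f\rangle$, it uses $f$ on block $j$. On the other blocks it uses the identity.

The negative eigenvector in each plane has squared amplitude at least $1/4$ on its flag, and that flag names the true $f_j$. Let $w_j$ be the trace of $\rho_-$ on block $j$. Each sample reveals $f_j$ with probability at least $w_j/4$. Block $j$ contributes loss $w_j$ if no flag is seen, and zero otherwise. The expected loss is at most
$$\sum_jw_j\exp(-nw_j/4)\le2k/n.$$

**Part (a).** Let $m=ks$ and $\gamma=8\epsilon\le1/2$. Choose all signs $f_j(x)$ independently and uniformly, and let $R$ be the corresponding member. A sample is a uniformly random $|j,x\rangle$ with a label of mean $\gamma f_j(x)$. Then
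$$g_D(A)=\frac\gamma m\sum_{j,x}f_j(x)\langle j,x|A|j,x\rangle,\qquad g_D(R)=\gamma/2.$$

The samples are classical. Flipping one sign changes the law of a sample by relative entropy $\frac\gamma m\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2/m$. By Pinsker's inequality, every $N$-sample learner satisfies
$$\mathbb E\big[f_j(x)\langle j,x|\hat A|j,x\rangle\big]\le\sqrt{3N\gamma^2/(2m)}.$$
If $N<m/(24\gamma^2)$, then $\mathbb Eg_D(\hat A)<\gamma/4$. The average excess then exceeds $\gamma/8=\epsilon$.

**Part (b).** Choose the signs as before. To generate a sample, pick $(j,x)$ uniformly. With probability $1-1/\kappa$, output $|j,x\rangle$ with label $f_j(x)$. Otherwise output $|j,x,f_j\rangle$ with a uniform label.

On each plane, $\rho$ equals $m^{-1}\operatorname{diag}(1-1/\kappa,1/\kappa)$, and it vanishes elsewhere. Thus $\sum_yP_y\rho P_y\preceq I/m\preceq\kappa\rho$ on each plane, so the coherence is at most $\kappa$. Also $g_D(R)=(1-1/\kappa)/2$.

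The sign $f_j(x)$ remains uniform given the data, unless the data contain $|j,x\rangle$ or a flag of block $j$. Hence
$$\mathbb Eg_D(\hat A)\le\Big(1-\frac1\kappa\Big)\Big(\frac N{ks}+\frac N{k\kappa}\Big).$$
If $N<k\min\{\kappa,s\}/8$, the average excess exceeds $(1-1/\kappa)/8\ge1/16$. ∎

### E. Proof of Proposition 2

Split the space into $d/2$ planes, each with Pauli operators $\sigma_X,\sigma_Z$. Let $\alpha=\arcsin(4\epsilon)$, and consider the class
$$R_f=\bigoplus_x\big(\cos\alpha\;\sigma_Z+f(x)\sin\alpha\;\sigma_X\big),\qquad f\in\{\pm1\}^{d/2}.$$
By (2), the fixed predictor $\bigoplus_x\sigma_Z$ has loss $(1-\cos\alpha)/2\le8\epsilon^2$ on every realizable $D$.

Now choose $f$ uniformly. A sample has uniform $x$ and $y$, and its state is the eigenvector of $\sigma_X$ in plane $x$ with eigenvalue $yf(x)$. The marginal is $I/d$, and $g_D(R_f)=4\epsilon$. Planes that do not occur in the data contribute zero to $\mathbb Eg_D(\hat A)$, so $\mathbb Eg_D(\hat A)\le2N/d$. Excess at most $\epsilon$ therefore requires $N\ge\epsilon d$. ∎

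### F. Proof of Theorem 4

We use a standard counting bound [20]. If a measurement $\{F_j\}$ identifies each of $M$ states in dimension $\Delta$ with probability at least $1/2$, then
$$M/2\le\sum_j\operatorname{tr}F_j\le\Delta.\tag{10}$$

**Part (a).** Let $n=n_{\rm re}(u^2/64)$. Run the realizable learner $\ell$ times on a teaching distribution for $R$, and let $\overline A$ be the average output. Proposition 1 gives $\|\mathbb E\overline A-R\|\le u/4$. The centered outputs have norm at most 2, so the matrix Hoeffding inequality [21, Theorem 1.3] gives
$$\Pr\big\{\|\overline A-\mathbb E\overline A\|\ge u/4\big\}\le2d\exp(-\ell u^2/512).$$
For $\ell=\lceil512u^{-2}\ln4d\rceil$, we get $\|\overline A-R\|<u/2$ with probability at least $1/2$.

This identifies $R$ within any $u$-separated subset of $\mathcal C$. By (10), such a subset has at most $2(2d)^{n\ell}$ elements. A maximal one is a $u$-net, which proves the claim.

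**Part (b).** For a graph on $[q]$ with adjacency matrix $\Gamma$, let $G(x)=\sum_{i<j}\Gamma_{ij}x_ix_j$ over $\mathbb F_2$, and let
$$|G\rangle=2^{-q/2}\sum_x(-1)^{G(x)}|x\rangle.$$
A nonconstant quadratic Boolean polynomial takes each value on at least a quarter of its inputs. Distinct graph states therefore have overlap at most $1/2$ in absolute value, and their reflections are at distance at least $\sqrt3$. This gives the covering number.

The learner uses Bell sampling [22]. For $h\in\mathbb F_2^q$, define
$$U_h|x\rangle=(-1)^{G(x)+G(x+h)}|x+h\rangle=(-1)^{G(h)+x\cdot\Gamma h}|x+h\rangle.$$
These are commuting reflections that fix $|G\rangle$, and their average is $|G\rangle\langle G|$.

Every negative realizable sample is a copy of $|G\rangle$. On two copies, apply $|x,x'\rangle\mapsto|x,x+x'\rangle$ and measure the second register, obtaining a uniform $h$. A Hadamard-basis measurement of the first register then gives $\Gamma h$. This determines $U_h$ up to sign, and a third copy determines the sign.

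Let $\ell=\lceil\log_2(2/\epsilon)\rceil$. If there are at least $3\ell$ negative samples, obtain $U_{h_1},\dots,U_{h_\ell}$ and return $I-2\Pi$, where $\Pi=\prod_i(I+U_{h_i})/2$. This predictor makes no error on $|G\rangle$. Moreover,
$$\mathbb E\Pi=|G\rangle\langle G|+2^{-\ell}(I-|G\rangle\langle G|),$$
so its expected loss is at most $\epsilon/2$.

With fewer negative samples, return $I$, whose loss is $\operatorname{tr}\rho_-$. Either this loss is at most $\epsilon/2$, or the Chernoff bound shows that with $O(\ell/\epsilon)$ samples this case has probability at most $\epsilon/2$. This proves the bound on $n_{\rm re}$.

Finally, let all samples be negative copies of $|G\rangle$. Every wrong member of the class has loss at least $3/4$. A proper learner with expected loss at most $\epsilon$ must therefore identify $G$ with probability at least $1/2$. By (10), $2^{q(q-1)/2}\le2\cdot2^{qN}$, and hence $N\ge(q-2)/2$. ∎

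## Conclusion

For binary projective measurements, realizable learning implies proper agnostic learning with an overhead linear in the number of qubits, and this overhead cannot be avoided. It comes from samples that are superpositions of the two classes. For eigenstates with arbitrary labels, an improper learner recovers the classical relation up to logarithmic factors. With polynomially many samples, realizable learning, agnostic learning and uniform estimation are all characterized by metric entropy.

We do not know whether the factors $\log^2(1/\epsilon)$, or the term $\epsilon^{-3}$ in Theorem 2(b), are necessary. Unsharp measurements and computationally efficient learners are not covered by these results.
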